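# A Unit-Fraction Dichotomy for Pure Equilibria in Loss Networks with General Sidelink Graphs and Transmission Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user whose direct link is congested can relay its packets to another source node, at the price of losing each packet with probability $q$ on every sidelink. Liu, Wang and Zheng proved that the resulting game has a pure Nash equilibrium when there are two identical servers, and proposed unequal servers and multi-hop paths as extensions. Two questions follow: (1) how far the existence theorem extends; (2) how hard it is to recognize when it fails. We answer both for identical users, arbitrary sidelink graphs and link-dependent transmission time distributions. For $0<q<1$, a pure equilibrium is guaranteed if and only if paths are limited to one sidelink and $1/q$ is an integer. In that case we compute one in polynomial time. In every other case we construct a network without one, and for rational $q$ we show that deciding existence is NP-hard. With at most $H$ sidelinks per path, our counterexamples need only exponential transmission times when $(1-q)^H<1/5$, which covers every $q$ if paths are unrestricted. The remaining counterexamples use deterministic transmission times.

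## I. Introduction

Loss networks describe systems in which a packet that meets a busy link is discarded. When several servers forward traffic to a common hub, sidelinks between them allow the load to be spread. If users choose their own routes, a basic requirement is that there be a routing that nobody wants to change, that is, a pure Nash equilibrium (NE).

Altman et al. [2] and Toure et al. [3] analyzed such games in symmetric networks. Liu, Wang and Zheng [1] allowed unequal numbers of users at $m$ sources. In their model, all direct links have the same exponential transmission time distribution, every two sources share a sidelink with loss probability $q$, and a path uses at most one sidelink. They characterize the NEs and prove that one exists for $m=2$ [1, Theorem 5]. They leave unequal service rates and multi-hop paths for future work.

In this paper, we determine how far that existence theorem can be extended. We keep the users identical and keep a single loss probability $q$, and we let the sidelink graph and the direct links vary. The answer depends on the arithmetic of $q$. With one-sidelink paths, every network has a NE if $q=0.10$ or $q=0.125$, while some network has none if $q=0.11$.

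### A. Our Contributions

Let $0<q<1$, and let $H\in\{1,2,\dots,\infty\}$ be the number of sidelinks that a path may use.

First, if $H=1$ and $1/q$ is an integer, a NE exists and can be computed in polynomial time (Theorem 1). This holds for every sidelink graph and all transmission time distributions.

Second, for every other pair $(q,H)$ there is a network without a NE, and deciding existence is NP-hard if $q$ is rational (Theorem 2). The direct links have unequal rates. They are exponential if $(1-q)^H<1/5$, and deterministic otherwise.

In particular, with exponential links, unequal rates and unrestricted paths on a general graph together destroy existence for every $q$. Neither unequal rates on the complete graph nor a general graph with equal rates does so (Proposition 1). We do not settle the exponential case in the range $(1-q)^H\ge 1/5$, apart from these existence results.

Section II gives the model. Sections III and IV prove the positive and negative results. Section V presents a five-user counterexample that can be checked by hand, and Section VI concludes.

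### B. Other related works

*Existence in congestion games.* Milchtaich [4] proved that unweighted singleton congestion games with player-specific costs have a NE, and gave a three-player weighted game without one. Resource-dependent weights preserve existence in singleton games if all users of a resource pay the same cost [5]. The cost functions that guarantee existence for arbitrary weights and strategy sets are characterized in [6], [7]. In a loss network, the weight depends on the link and also multiplies the payoff. Games of this type are studied in [8], and exponential links give a version of the project games of Bilò, Gourvès and Monnot [9]. We claim no novelty for nonexistence with freely chosen weights or payoffs. Here both are tied to the single number $q$, and to our knowledge the resulting dichotomy is new.

*Techniques.* Our algorithm is a deferred acceptance procedure in the style of [10], [11]. Encoding Boolean circuits in equilibria is a standard method for congestion games [12], [13]. Our NOT gate uses the mechanism behind weighted counterexamples such as Milchtaich's: an arrival displaces a larger weight and so makes room for another user. The main work is to connect the gates without player-specific payoff functions.

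## II. Model and Preliminaries

There are $m$ source nodes $s_1,\dots,s_m$ and a destination $d$. Source $s_i$ is the *home* of $n_i\ge0$ users, and $n=\sum_i n_i$. Each user sends a Poisson flow, whose rate we normalize to $1$. We call $(s_j,d)$ *link $j$*. The sidelinks form an undirected graph $G$ on the sources.

**Strategies.** A user chooses a simple path in $G$ from its home to some source $s_j$, with $h\le H$ sidelinks, followed by link $j$. The direct path has $h=0$.

**Loss probability.** Each sidelink loses each packet independently with probability $q$. Let $\bar q=1-q$. A user with $h$ sidelinks places *weight* $w=\bar q^{\,h}$ on its link, and the *load* $T_j$ is the total weight on link $j$. As in [1], a packet survives link $j$ with probability $g_j(T_j)=\mathbb E\,e^{-T_j\sigma_j}$, where $\sigma_j$ is the transmission time. Two cases with service rate $\mu_j$ are

$$g_j(T)=\frac{\mu_j}{\mu_j+T}\quad(\textit{exponential}),\qquad g_j(T)=e^{-T/\mu_j}\quad(\textit{deterministic}).$$

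A user's *payoff* is $w\,g_j(T_j)$, which is one minus its loss probability. The game analyzed in [1] has $G$ complete, $H=1$ and identical exponential links.

**Nash equilibria.** We consider only pure strategies.

**Definition 1.** A strategy profile is a *NE* if no user can increase its payoff by changing its own path.

## III. Existence Analysis

Let $H=1$, so that every weight is $1$ or $\bar q$. Write $w_{kj}$ for the weight of user $k$ on a link $j$ that it can reach. Every load lies in

$$\Lambda=\{u+v\bar q:\ u,v\in\mathbb Z_{\ge0},\ u+v\le n\}.$$

A *bid* is a triple $(k,j,\theta)$, where $k$ can reach $j$ and $\theta\in\Lambda$. Its *cap* is $\theta$, its *room* is $\theta-w_{kj}$, and its *worth* is $w_{kj}g_j(\theta)$. A link ranks bids with larger caps higher, and breaks ties in favor of larger room.

**Lemma 1.** *If $1/q$ is an integer, a bid ranked at least as high as another has at least as much room.*

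*Proof.* This is clear for equal caps. Both $1$ and $\bar q$ are integer multiples of $q$, so distinct caps differ by at least $q$. Weights differ by at most $q$. ∎

This is the only place where the assumption on $q$ is used. In Algorithm 1, $T_j$ denotes the total weight of the bids currently held by link $j$.

**Algorithm 1: Computing a NE.**

1. Start with no bid held and no bid rejected.
2. While some user $k$ has no held bid:
   - (a) User $k$ submits a bid $(k,j,\theta)$ of largest worth among its bids that have not been rejected.
   - (b) If link $j$ has already rejected a bid ranked at least as high, it rejects the new bid.
   - (c) Otherwise it holds the new bid. Then, as long as a lowest-ranked held bid has cap below $T_j$, it rejects that bid and updates $T_j$.
3. Route each user to the link that holds its bid.

**Lemma 2.** *If $1/q$ is an integer, then after each iteration of step 2, every link $j$ satisfies the following.*

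1. *Every held bid has cap at least $T_j$.*
2. *Every rejected bid has room less than $T_j$.*
3. *No rejected bid is ranked above a held bid.*

*Proof.* We use induction. In step (b), the held bids do not change, and properties 2 and 3 pass from the earlier rejected bid to the new one, using Lemma 1.

In step (c), the new bid outranks all rejected bids, and only lowest-ranked bids are removed. Hence property 3 is preserved, and the stopping rule gives property 1. If nothing is rejected, $T_j$ increases and property 2 is preserved. Otherwise, consider the last rejected bid. The load exceeded its cap just before its removal, so the final load exceeds its room. It is ranked at least as high as every other rejected bid, so Lemma 1 gives property 2. ∎

**Theorem 1.** *Let $H=1$ and let $1/q$ be an integer. For every graph $G$ and all nonincreasing functions $g_j$, Algorithm 1 returns a NE after $O(mn^3)$ bids.*

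*Proof.* A bid with cap $n$ is never rejected. Otherwise its owner would be unassigned at the end of that iteration, so $T_j\le n-1\le n-w_{kj}$, contrary to property 2. Thus step (a) is always possible. Each of the at most $mn(n+1)^2$ bids is submitted at most once, so the algorithm stops.

By property 1, the payoff of user $k$ is at least the worth of its held bid. A move to another link $j$ would pay exactly the worth of $(k,j,T_j+w_{kj})$. That bid has room $T_j$, so by property 2 it was never rejected. By step (a), its worth is at most that of the held bid. ∎

The proof uses only that the worth of a bid is nonincreasing in its cap. After rescaling the weights, it gives an extension of Milchtaich's theorem for unweighted games [4].

**Corollary 1.** *Let $N\ge2$ be an integer. A singleton congestion game with player-specific nondecreasing costs has a NE if all its weights, which may depend on the resource, lie in $\{N-1,N\}$.*

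For comparison with the counterexamples, we record two easy cases in which $q$ and $H$ play no role. The first uses the product potential familiar from project games with equal rewards [9].

**Proposition 1.** *With exponential links, a NE exists for all $q$ and $H$ if all service rates are equal, or if $G$ is complete.*

*Proof.* Suppose that all rates equal $\mu$. Inserting a user who then has payoff $\pi$ multiplies $\prod_j(\mu+T_j)$ by $1/(1-\pi/\mu)$. Hence a profile maximizing this product is a NE.

Now let $G$ be complete. A user's payoff on an exponential link increases with its own weight, so paths with two or more sidelinks are dominated. Give link $j$ a sequence of slots, of which the first $n_j$ have weight $1$ and the others have weight $\bar q$. A slot of weight $w$ preceded by total weight $T$ has value $wg_j(T+w)$. These values decrease along the sequence.

Choose the $n$ most valuable slots in the network. Fill those of weight $1$ with home users, and the rest with the remaining users, whose homes are necessarily elsewhere. Each user receives at least the value of the last chosen slot of its link. A deviator receives at most the value of the first unchosen slot of its new link, because its weight is at most that slot's weight. So no deviation is profitable. ∎

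## IV. Nonexistence Analysis

We build networks whose NEs are the consistent states of a Boolean circuit with feedback. We first reduce to a simpler game, and then construct the wires and the gates.

### A. Link Games

In a *link game*, each user has one or two permitted links, with a prescribed weight on each. Its payoff is again $wg_j(T_j)$. A user with one permitted link is *fixed*. By a user's payoff *on* a link, we mean what it would receive there if all other users stayed in place.

For $0<\rho<1$, a *$\rho$-game* is a link game in which every weight is $1$ (*heavy*) or $\rho$ (*light*), fixed users are light, and the following holds:

> $(*)$ The users that are heavy on a given link have a common second link, and no user is heavy on that second link.

**Lemma 3.** *Let $t\ge1$ be an integer. In each case below, there is a network with parameters $q,H$ and links of the same kind that has a NE if and only if the given game does.*

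1. *$t\le H<\infty$, and the game is a $\bar q^{\,t}$-game whose links are all exponential or all deterministic.*
2. *$H=\infty$, and the game is a link game with exponential links and weights in $\{1,\bar q,\dots,\bar q^{\,t}\}$.*

*Proof.* Let $L=H$ in case 1, and let $L>t$ be a large integer in case 2. Put $\lambda=\bar q^{\,L-t}$. For each link of the game, create a source, called a *terminal*, whose service rate is $\lambda$ times that of the link.

Give each user a new home. If its weight on a permitted link is $\bar q^{\,e}$, join the home to that terminal by a new path of $L-t+e$ sidelinks. When this length is zero, the home is the terminal itself, and the users living there share one path to their common second link. All sources other than terminals have a small rate $\delta$.

Call the paths just described *intended*. Since $g_j$ depends only on $T/\mu_j$, the intended paths reproduce the link game with all payoffs multiplied by $\lambda$. It suffices to show that every other path is unavailable or strictly dominated.

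Every path to a terminal has weight at most $\lambda$. So in every profile, an intended path pays at least $\lambda\beta$, where $\beta=\bar q^{\,t}\min_j g_j(n)$ is computed in the link game. A path ending outside the terminals pays at most $wg(w)\le\delta$, for either kind of link. We take $\delta<\lambda\beta$.

An unintended path to a terminal must first reach a permitted terminal, and then cross to another terminal along the two paths of a different user.

**Case 1.** Every user is light on at least one of its links, so a crossing has at least $2H-t$ sidelinks. If $H>t$, this exceeds $H$. If $H=t$, the route must start at a terminal $j$, so its user is heavy on $j$, and it must follow the path of a heavy user. By $(*)$, the only such path at $j$ is the intended one.

**Case 2.** The route has at least $3(L-t)$ sidelinks and pays at most $\lambda^3$. We take $L$ so large that $\lambda^2<\beta$. ∎

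### B. Relays

A *stage* is a link whose non-fixed users are divided into *inputs* and *outputs*. It comes with a closed interval $R$, its *range*, and an open interval $W$, its *window*, such that:

- the payoff of each input on the link always lies in $R$;
- the payoff of each output on the link is at most $\inf W$ if all inputs are on the link, and at least $\sup W$ if none is.

A *chain* is a sequence of stages in which the outputs of each stage are the inputs of the next, and each window contains the next range. If all inputs of a stage are on it, its outputs strictly prefer the next stage. If none is, they strictly prefer to stay off the next stage. Thus a chain passes on one bit, regardless of what later users do.

A *relay* from an open interval $I$ to a closed interval $J$ is a chain with three properties:

- the first stage has one input, and its range lies in $I$;
- the last stage has one output, and its window contains $J$;
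- the chain satisfies $(*)$, and no user is heavy on its first or last stage.

To close a feedback loop, we need relays that can both raise and lower payoff levels. We first treat *ideal* links, which have $g(T)=c/T$ for a free constant $c>0$. Up to a common factor, they are limits of slow exponential links:

$$\frac1\varepsilon\cdot\frac{\varepsilon c}{\varepsilon c+T}\longrightarrow\frac cT\qquad(\varepsilon\to0).\tag{1}$$

An interval with endpoints $0<\alpha<\alpha'$ has *top* $\alpha'$ and *relative width* $1-\alpha/\alpha'$.

**Lemma 4.** *Let $M=1/\rho>5$. If $I$ has relative width greater than $1/M$ and $J$ has relative width less than $1/2$, there is a relay of ideal links from $I$ to $J$.*

*Proof.* A user on an ideal link receives $c$ times its share of the load. This gives the following stages, where $K\in\{1,2\}$, $\ell\ge2$, and the scale $h>0$ is set by choosing $c$.

| Stage | Inputs | Outputs | Fixed users | Range | Window |
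|---|---|---|---|---|---|
| $E_\ell$ | 1 light | 1 light | $\ell-2$ | $h[1-\frac1\ell,\,1]$ | $h(1-\frac1\ell,\,1)$ |
| $D_K$ | 1 heavy | $K$ light | $0$ | $h[\frac M{M+K},\,1]$ | $h(\frac1{M+1},\,\frac1K)$ |
| $U$ | 2 light | 1 heavy | $3$ | $h[\frac4{M+5},\,1]$ | $h(\frac{4M}{M+5},\,\frac{4M}{M+3})$ |

A range can be placed inside any window of greater relative width, with its top arbitrarily close to that of the window. We use two blocks of stages.

*Reset.* Start with a window of top $h$ and relative width greater than $1/M$. Since $1/M\ge1/\lceil M\rceil>1/(M+1)$, we can append $E_{\lceil M\rceil}$ and then $D_1$. This gives a window arbitrarily close to $(h/(M+1),h)$. As $M+1>6$, appending $E_2$ then gives the window $(h'/2,h')$ for any prescribed $h'\in[h/3,h)$.

*Boost.* Start with the window $(h/2,h)$. Since $2/(M+2)<1/2$, we can append $D_2$, obtaining a window with top arbitrarily close to $h/2$. Since $2/(M+1)<4/(M+5)$, we can then append $U$. The resulting window has relative width $2/(M+5)>1/M$, and its top is arbitrarily close to

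$$\frac{2M}{M+3}\,h\in\left(\tfrac54h,\,2h\right).$$

A reset now gives the window $(h'/2,h')$ with $h'=5h/4$.

Begin with a reset from $I$. Further boosts and resets reach $(h/2,h)$ for any prescribed $h>0$, and some such window contains $J$. The chain begins and ends with an $E$ stage. Each stage has at most one heavy user, whose other link is an $E$ stage, so $(*)$ holds. ∎

For deterministic links, we describe ranges and windows by the *cost* $-\ln(\text{payoff}/\rho)$. This change of variable preserves inclusions between intervals. Put $\sigma=1/\mu$ and $\kappa=\ln(1/\rho)$. A light user has cost $\sigma T$, and a heavy user has cost $\sigma T-\kappa$. Define

$$Z_\ell(z)=\left[z\left(1-\tfrac1\ell\right),\,z\right],\qquad \ell_0=\left\lceil\frac4{1-\rho}\right\rceil.$$

**Lemma 5.** *Let $0<\rho<1$. For every integer $\ell_1\ge\ell_0$, there is a constant $C$ with the following property. If $z,z'\ge C$, $I$ contains $Z_{\ell_1}(z)$, and $J$ lies in the interior of $Z_{\ell_0}(z')$, then there is a relay of deterministic links from $I$ to $J$.*

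*Proof.* The stage $E_\ell(z)$ has one light input, one light output, $\ell-2$ fixed users and $\sigma=z/(\ell\rho)$. Its range is $Z_\ell(z)$, and its window is the interior of $Z_\ell(z)$.

For $X\in\{1+\rho,1+2\rho,\dots\}$, the stage $D(X,y)$ has one heavy input, one light output, fixed users bringing the total weight to $X$, and $\sigma=y/X$. Its range and window are

$$\left[y\left(1-\tfrac\rho X\right)-\kappa,\ y-\kappa\right]\qquad\text{and}\qquad\left(y\left(1-\tfrac1X\right),\ y\right).$$

For $\ell\ge\ell_0$, let $X_\ell$ be the largest such $X$ below $\ell-1$. Then $\rho\ell<\ell-2<X_\ell<\ell-1$. Hence we can choose $C$ such that, for all $\ell_0\le\ell\le\ell_1$,

$$C\left(\frac1\ell-\frac\rho{X_\ell}\right)>\kappa,\qquad C\left(\frac1{X_\ell}-\frac1{\ell-1}\right)>\kappa.\tag{2}$$

Take such an $\ell$, and let $x\ge C$, $|x'-x|\le\kappa/3$, $\ell'\in\{\ell-1,\ell\}$ and $y=x+\kappa/2$. We claim that

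$$E_\ell(x),\quad D(X_\ell,y),\quad E_{\ell'}(x')$$

is a chain. The upper endpoints satisfy $y-\kappa<x$ and $x'<y$. For the lower endpoints, (2) gives

$$y\left(1-\tfrac\rho{X_\ell}\right)-\kappa>x\left(1-\tfrac1\ell\right)$$

and

$$x'\left(1-\tfrac1{\ell'}\right)\ge x\left(1-\tfrac1{\ell-1}\right)-\tfrac\kappa3>x\left(1-\tfrac1{X_\ell}\right)+\tfrac\kappa2\ge y\left(1-\tfrac1{X_\ell}\right).$$

This proves the claim. Starting from $E_{\ell_1}(z)$, we first lower $\ell$ to $\ell_0$, and then move from $z$ to $z'$ in steps of at most $\kappa/3$. The only heavy users are the inputs of the $D$ stages, whose other links are $E$ stages, so $(*)$ holds. ∎

### C. Gates

Assume that $1/(1-\rho)$ is not an integer, and let $\nu=\lceil1/(1-\rho)\rceil$. Then $(\nu-1)(1-\rho)<1<\nu(1-\rho)$, which is equivalent to

$$\nu\rho+\rho\;<\;\nu-1+\rho\;<\;\nu\rho+1.\tag{3}$$

No integer $\nu$ satisfies (3) when $1/(1-\rho)$ is an integer. This is the point at which the construction fails for unit fractions.

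A *gate* is a link with $b$ fixed users and the further users listed below. It has two critical loads $x_1<x_2$.

| Gate | Inputs | Outputs | Residents | $x_1$ | $x_2$ |
|---|---|---|---|---|---|
| OR | 2 light | 1 light | none | $\rho$ | $2\rho$ |
| COPY | 1 heavy | 2 light | none | $2\rho$ | $1+\rho$ |
| NOT | $\nu$ light | 1 light | $\nu-1$ heavy | $\nu\rho+\rho$ | $\nu-1+\rho$ |

Write $\hat g(x)=g(b\rho+x)$. The *window* of the gate is $(\rho\hat g(x_2),\rho\hat g(x_1))$. Its *range* is the smallest closed interval containing all possible payoffs of its inputs on it.

The residents of a NOT gate share a second link, the *refuge*, on which they are light and all other users are fixed. We require that their payoff on the refuge always lie in

$$\big(\hat g(\nu\rho+1),\ \hat g(\nu-1+\rho)\big).\tag{4}$$

An input has value $1$ if it is on the gate. An output has value $1$ if it is off the gate. Otherwise the value is $0$.

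**Lemma 6.** *Suppose that each output's payoff on its other link always lies in the window of the gate. Fix the input values, all equal in the case of NOT. Then the outputs and residents all play best responses in exactly one placement, which does not depend on the remaining users. In this placement, the outputs compute the function named by the gate.*

*Proof.* We count loads without the fixed users, and including the user under consideration. An output strictly prefers the gate at load at most $x_1$, and strictly prefers to leave at load at least $x_2$.

For OR and COPY, an output faces load at most $x_1$ if no input is present, and at least $x_2$ otherwise.

For NOT, suppose first that no input is present. A resident faces load at most $\nu-1+\rho$, so all residents stay, by (4). The output then faces load $x_2$ and leaves. If all inputs are present, a resident faces load at least $\nu\rho+1$, so all residents leave. The output then faces load $x_1$ and stays. ∎

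**Lemma 7.** *Suppose that either the links are ideal and $\rho<1/5$, or the links are deterministic and $1/(1-\rho)$ is not an integer. Then the three gates and the refuge can be chosen so that (4) holds and there is a relay from the window of each gate to the range of each gate.*

*Proof.* **Case 1: ideal links.** Here $M=1/\rho>5$ and $1<1/(1-\rho)<2$, so $\nu=2$. We check the hypotheses of Lemma 4.

For OR, take $b=2$. Its window has relative width $1/4>1/M$, and its range has relative width $2/5<1/2$.

For COPY and NOT, take $b=\lfloor M\rfloor+2$, so that $M+1<b\le M+2$. Their windows have relative width at least

$$\frac{M-2}{b+M+1}\ge\frac{M-2}{2M+3}>\frac1M.$$

Their ranges have relative widths $2/(b+M+2)$ and $(M+2)/(b+M+3)$, both below $1/2$. There is only one resident, so a refuge with no fixed users and with $c$ in the interval (4) suffices.

**Case 2: deterministic links.** We choose $b$, $\ell_1$ and $\sigma$ in this order, each common to the three gates. Let $Y$ be the total weight of all users of a gate. Choose $b$ so large that $b\rho>Y(1-1/\ell_0)$ for each gate. Next choose $\ell_1\ge\ell_0$ with $Y/\ell_1<(x_2-x_1)/2$ for each gate, and let $C$ be given by Lemma 5.

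In costs, the window of a gate is $(\sigma(b\rho+x_1),\sigma(b\rho+x_2))$. Its midpoint $z$ is at most $\sigma Y$, so the window contains $Z_{\ell_1}(z)$. The range lies in $[\sigma b\rho-\kappa,\sigma Y]$. For large $\sigma$, this is in the interior of $Z_{\ell_0}(z')$ with $z'=\sigma Y+1$, and also $z,z'\ge C$. So Lemma 5 supplies the relays.

For large $\sigma$, the interval (4) corresponds to an open interval of positive costs. As fixed users are added to the refuge, the ratio of a resident's largest to smallest cost there tends to $1$. With enough fixed users and a suitable transmission time, all these costs lie in the required interval. ∎

### D. Counterexamples and Hardness

We can now assemble the networks. We set $\bar q^{\,\infty}=0$.

**Theorem 2.** *Fix $0<q<1$ and $H$, and consider either of the following settings.*

1. *All links are exponential, and $\bar q^{\,H}<1/5$.*
2. *All links are deterministic, $H$ is finite, and either $H\ge2$ or $1/q$ is not an integer.*

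*Then, for some sidelink graph, users and service rates, there is no NE. If $q$ is rational, it is NP-hard to decide whether a given network with rational service rates has a NE.*

*Proof.* We first choose an integer $1\le t\le H$ such that $\rho=\bar q^{\,t}$ satisfies the hypothesis of Lemma 7. In setting 1, take any such $t$ with $\bar q^{\,t}<1/5$. In setting 2, take $t=1$ if $1/q$ is not an integer. If $q=1/N$, take $t=2$. Then $1/(1-\rho)=N^2/(2N-1)$, which is not an integer because $2N-1>1$ is coprime to $N$.

Fix the three gates, the refuge and the nine relays given by Lemma 7. Their behavior rests on finitely many strict inequalities between payoffs. In setting 1, by (1), these survive when each ideal link is replaced by an exponential link of rate $\varepsilon c$, for one small $\varepsilon>0$. In both settings, they survive a small perturbation that makes all rates rational.

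Let $F$ be a Boolean formula, written with OR and NOT. We build a circuit in which each gate output is wired to exactly one gate input.

- Each variable is a COPY gate with one output wired back to its own input. Either value is consistent, and the other output carries it.
- OR and NOT gates evaluate $F$. Trees of COPY gates provide all repeated signals, including the $\nu$ equal inputs of each NOT gate.
- A final loop imposes $y=\neg(y\vee F)$.

The last equation has the solution $y=0$ if $F$ evaluates to $1$, and no solution otherwise. So the circuit has a consistent state if and only if $F$ is satisfiable.

Replace each wire by its own copy of the appropriate relay. The gate output is the input of the relay's first stage, and the output of its last stage is the next gate's input. The result is a $\rho$-game. Indeed, $(*)$ holds inside the relays, and the heavy users of a gate have as their second link either the last stage of a relay or a refuge.

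In a NE, each relay gives its two ends the same value. By Lemma 6, all OR and COPY gates compute correctly. Hence the inputs of each NOT gate agree, and it computes correctly as well. So a NE yields a consistent state. Conversely, given a consistent state, place the users of each relay according to its bit, and place the residents as in Lemma 6. Every non-fixed user then strictly prefers its current link.

By Lemma 3, we obtain a network that has a NE if and only if $F$ is satisfiable. An unsatisfiable $F$ gives the counterexample.

The $\rho$-game has size $O(|F|)$ and takes its rates from a fixed finite set. In Lemma 3, we can therefore take $L=O(\log n)$ and a rational $\delta$ with $O(n)$ bits. For rational $q$, this is a polynomial-time reduction from satisfiability. ∎

The two settings cover every pair $(q,H)$ outside Theorem 1. This gives the dichotomy.

**Corollary 2.** *Fix $0<q<1$ and $H\in\{1,2,\dots,\infty\}$. A NE exists for all sidelink graphs, numbers of users and link-dependent transmission time distributions if and only if $H=1$ and $1/q$ is an integer.*

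## V. A Particular Case: Five Users

The networks of Theorem 2 are large. For $q=1/2$ and $H=\infty$, five users suffice. Consider the following game on four ideal links. The entries are weights in units of $1/16$, and a blank marks a link that is not permitted.

| Link | $c$ | User 1 | User 2 | User 3 | User 4 | User 5 |
|---|---|---|---|---|---|---|
| A | 90 | 8 | 2 | 1 | | |
| B | 76 | 1 | | | | |
| C | 144 | | | 1 | 4 | 4 |
| D | 70 | | 1 | | 16 | |

**Theorem 3.** *For $q=1/2$ and $H=\infty$, some network with five users and exponential links of unequal rates has no NE.*

*Proof.* Suppose that the game above has a NE.

User 1 receives $76$ on B. On A, it receives at most $72$ if user 2 is there, and at least $80$ otherwise. So exactly one of users 1 and 2 is on A.

User 3 receives between $16$ and $28.8$ on C. On A, it receives $30$ with user 2 and $10$ with user 1. So user 3 is on A exactly when user 2 is.

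User 4 receives between $65.8$ and $70$ on D. On C, it receives $64$ with user 3 and $72$ without. So user 4 is on C exactly when user 2 is on A.

**Case 1.** User 2 is on A. It receives $60$, while D is empty and offers $70$.

**Case 2.** User 2 is on D. It shares D with user 4 and receives $70/17$, while A offers $18$.

Both cases are contradictions. Every comparison used has a margin above $2\%$. Replacing the ideal links by exponential links of rates $10^{-6}c$ changes each payoff by less than $0.3\%$, apart from the common factor $10^{-6}$. So there is still no NE, and case 2 of Lemma 3 applies with $t=4$. ∎

By Theorem 1, the same network has a NE if paths are limited to one sidelink.

## VI. Conclusion

We have determined when load balancing in loss networks, with general sidelink graphs and transmission times, is guaranteed a pure equilibrium. For $0<q<1$, paths must use at most one sidelink and $q$ must be a unit fraction. In that case, deferred acceptance finds an equilibrium. Otherwise, networks can simulate circuits with feedback, and for rational $q$ deciding existence is NP-hard.

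Two questions remain open. The first is the exact boundary when all links are exponential. For $H=1$, we have existence at unit fractions and counterexamples for $q>4/5$, and we do not know what happens for the other values of $q$. Second, our counterexamples use heavily overloaded links and sources without users. It would be useful to know whether a bound on the traffic intensity restores existence for every $q$.
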